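# Identification and inference for time-varying coefficients spatial autoregressive panel data models with unobserved undirected links

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the partially linear time-varying coefficients spatial autoregressive panel data model with fixed effects when the links between units are not observed. The weights matrix is the row-standardization of a time-invariant undirected network of which only the degrees are known, and the errors are independent over time. A reciprocity identity between periods removes the whole matrix from the model. Under a rank and leverage condition, and with no sign restriction on the weights, the resulting moment equations characterize the identified set.

Suppose that $q$ of the $p$ slopes vary over time, that one slope never vanishes, and that the spatial lag coefficient is nonzero and not constant. For $N>2T$, every network outside an explicit low-rank class and almost every design, the slopes and the lag path up to scale are identified if $(T-1)(T-2q-4)>2p$. If the inequality is reversed, the equations generically have a continuum of solutions. With one constant slope, the threshold is five periods. Under a relevance condition, the proposed estimator is $\sqrt N$-asymptotically normal for fixed $T$, and a block average estimates the constant slopes at rate $\sqrt{NT}$ for $T=o(N)$. A conservative test of constancy is also given for homoskedastic errors.

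## 1 Introduction

Spatial autoregressive (SAR) panel data models describe how an outcome spreads among regions, firms or individuals. A recent literature lets the strength of this interaction change over time. Guo and Qu (2020) considered period-specific spatial coefficients, Xu and Yang (2020) tested temporal homogeneity, and Chang *et al.* (2024) allowed all coefficients to trend. In vector form, the model is

$$
y_t=\rho_tWy_t+X_t\beta_t+\delta_t\mathbf 1+\alpha+\varepsilon_t,\qquad t=1,\dots,T. \tag{1}
$$

Here $y_t\in\mathbb R^N$, the matrix $X_t$ holds $p$ non-constant covariates, $\delta_t$ is a time-varying intercept, $\alpha$ contains the fixed effects, and $W=(w_{ij})$ is row-standardized with zero diagonal. Tian, Wei and Wu (2024) studied the partially linear version

$$
\beta_t=(\beta_{v,t}^\top,\beta_c^\top)^\top,\qquad \beta_{v,t}\in\mathbb R^q,\quad \beta_c\in\mathbb R^{p-q}. \tag{2}
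$$

They proposed a two-stage least squares estimator and a bootstrap test of

$$
H_0:\ \text{(2) holds}\qquad\text{against}\qquad H_1:\ \text{(1) holds but (2) does not}. \tag{3}
$$

All these methods take $W$ as given. In applications it is usually postulated. The carbon emission study of Tian *et al.* (2024), for example, adopts Queen contiguity. If that choice is wrong, so are the spatial lag and the instruments.

Existing methods for an unknown $W$ mostly rely on replication or on structure. De Paula *et al.* (2025) identify $W$ from the $N\times N$ reduced form, which is learned from a long panel. Lam and Souza (2020) use sparsity and a growing $T$. Bhattacharjee and Jensen-Butler (2013) recover a symmetric $W$ from an estimated $N\times N$ covariance matrix. Kwok (2020) studies identification from submatrices of the reduced form. Lewbel *et al.* (2023) need no link data, but require many groups of known membership. For one large network and fixed $T$, Boot and Juodis (2026) test whether peer effects are present, without estimating the model. We know of no $\sqrt N$-consistent estimator of the structural coefficients in that last setting.

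We show that time variation in $\rho_t$ provides one when the network is undirected. If $W$ is symmetric, then $y_s^\top Wy_t=y_t^\top Wy_s$. Each side can be rewritten by the structural equation of one period, and $W$ then disappears. Row-standardization only changes the inner product, through the degrees. This observation leads to three groups of results.

1. With serially independent errors and a rank and leverage condition, the reciprocity equations are the only restrictions that the data place on the coefficients (Theorem 2.1). The slopes are not identified if $W$ may be an arbitrary directed matrix, or if $\rho_t$ is constant.
2. For generic designs, apart from a boundary case, we find the exact panel length at which the equations determine the slopes and the ratios $\rho_t/\rho_1$ (Theorem 2.2). This length does not grow with $N$, although $W$ has of order $N^2$ unknown entries.
3. Under a relevance condition, the slopes are estimable at the rates available when $W$ is known (Theorems 3.1 and 3.2). Theorem 3.3 gives primitive conditions for the $\sqrt N$ rate, and Theorem 4.1 treats hypothesis (3).

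No sparsity, distances, group labels or smoothness in time are used. On the other hand, several of the papers above allow directed networks, and Boot and Juodis allow serial correlation, so the assumptions are not nested.

The underlying symmetry is the Maxwell–Betti reciprocity of mechanics, which Andrieux and Ben Abda (1996) used in inverse problems. Removing a nuisance parameter by exact moment equations is in the spirit of Bonhomme (2012).

Section 2 derives the equations, the identification results and the estimator. Section 3 gives the asymptotic properties, Section 4 the test, and Section 5 concludes. Proofs are in the Appendix.

## 2 The reciprocity estimation

### 2.1 Elimination of the spatial lag term

Throughout, $T\ge3$, $p\ge1$, and $\rho_t\ne0$ for all $t$. Except in Theorem 3.3, $W$, $X_t$ and $\alpha$ are nonrandom, so they may be related in any way. The vectors $\varepsilon_t$ are independent over $t$, with mean zero and finite variance. We assume that $R_t=(I-\rho_tW)^{-1}$ exists, and write $\mu_t=Ey_t$.

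Fix known positive numbers $d_1,\dots,d_N$ with mean one. Call $W$ *admissible* if

$$
w_{ii}=0,\qquad W\mathbf 1=\mathbf 1,\qquad d_iw_{ij}=d_jw_{ji}. \tag{4}
$$

The row-standardization of an undirected network is admissible with $d_i$ proportional to the weighted degree of unit $i$. Put $d=(d_i)$, $D=\operatorname{diag}(d)$, and

$$
Q=D-dd^\top/N,\qquad \langle u,v\rangle=u^\top Qv/N .
$$

Thus $\langle u,v\rangle$ is the degree-weighted cross-sectional covariance. For admissible $W$ we have $d^\top W=d^\top$, so $QW$ is symmetric. Also $Q\mathbf 1=0$.

The parameter of interest is $\theta_0=(r^0,\beta_1,\dots,\beta_T)$, where $r^0_t=\rho_t/\rho_1$. Let $\Theta_q$ be the set of candidates $\theta=(r,b_1,\dots,b_T)$ such that $r_1=1$, no $r_t$ is zero, the $b_t$ are not all zero, and the last $p-q$ coordinates of $b_t$ do not depend on $t$. Its dimension is

$$
k=(q+1)(T-1)+p .
$$

An *array* is a collection $G=(\Gamma_{st},H_{st})_{s\ne t}$ with $\Gamma_{st}=\Gamma_{ts}\in\mathbb R$ and $H_{st}\in\mathbb R^p$. The sample array $\hat G$ has entries $\langle y_s,y_t\rangle$ and $X_t^\top Qy_s/N$. By independence over time, $G_N=E\hat G$ is obtained by replacing each $y_t$ with $\mu_t$. Define

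$$
F_{st}=r_s(\Gamma_{st}-H_{st}^\top b_t)-r_t(\Gamma_{st}-H_{ts}^\top b_s),\qquad
g(\theta,G)=(F_{st}+F_{t1}+F_{1s})_{2\le s<t\le T}. \tag{5}
$$

The vector $g$ is linear in $G$ and has $m=(T-1)(T-2)/2$ coordinates. It vanishes exactly when $F_{st}=f_s-f_t$ for some $f\in\mathbb R^T$.

Substitute (1) into (5). Since $r^0_s\rho_t=r^0_t\rho_s$ and $\langle y_s,Wy_t\rangle=\langle y_t,Wy_s\rangle$, the spatial lags cancel:

$$
F_{st}(\theta_0,\hat G)=r_s^0\langle y_s,\alpha\rangle-r_t^0\langle y_t,\alpha\rangle+r^0_s\langle y_s,\varepsilon_t\rangle-r^0_t\langle y_t,\varepsilon_s\rangle. \tag{6}
$$

The fixed effects cancel in $g$, and the last two terms have mean zero. Hence, for every $N$,

$$
g(\theta_0,G_N)=0. \tag{7}
$$

We call $g(\theta,G_N)=0$ the *reciprocity equations*.

### 2.2 Identification of the coefficients

Say that $(\rho_t^*,b_t)_{t\le T}$ is *compatible* with the data if $y_1,\dots,y_T$ satisfy (1) with these coefficients, for some admissible $W^*$, some intercepts and fixed effects, and some mean-zero errors that are independent over time. No sign or sparsity restriction is imposed on $W^*$.

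**Theorem 2.1.** Let $W$ be admissible. Suppose that $D^{1/2}(\mathbf 1,\mu_1,\dots,\mu_T)$ has rank $T+1$, and that the orthogonal projection onto its columns has all diagonal entries below $1/2$. Let all $\rho_t^*\ne0$, and put $\theta=(\rho^*/\rho_1^*,b_1,\dots,b_T)$.

(i) The coefficients $(\rho_t^*,b_t)$ are compatible if and only if $g(\theta,G_N)=0$. Moreover, $W^*$ can be chosen to tend to $W$ as compatible coefficients tend to the true ones.

(ii) If the last condition in (4) is not required of $W^*$, then all such coefficients are compatible.

The diagonal entries in the theorem average $(T+1)/N$, so the leverage condition is mild in a short panel. By the continuity in (i), imposing stability of $\rho_t^*W^*$ does not restore local identification. The theorem also shows that the scale $\rho_1$ is not identified when the intercepts are free.

Since $2(m-k)=(T-1)(T-2q-4)-2p$, the next theorem says that counting equations gives the right answer, and does so globally.

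**Theorem 2.2.** Let $W$ be admissible, $N>2T$, and $\operatorname{rank}(W-\lambda I)>T$ for every real $\lambda$. Suppose that the last coordinate of $\beta_t$ is nonzero for every $t$. "Almost every design" refers to Lebesgue measure on $(X_1,\dots,X_T,\alpha)$.

(i) Suppose that $\rho_t$ is not constant and

$$
(T-1)(T-2q-4)>2p. \tag{8}
$$

Then the following holds for almost every design. If $\theta_0\in\Theta_q$, it is the only solution of the reciprocity equations in $\Theta_q$, and the Jacobian there has rank $k$. If $\theta_0\notin\Theta_q$, there is no solution in $\Theta_q$.

(ii) If $(T-1)(T-2q-4)<2p$, then for almost every $\theta_0\in\Theta_q$ and almost every design, a curve of solutions passes through $\theta_0$.

(iii) If $\rho_t$ is constant, then $(r^0,\kappa\beta_1,\dots,\kappa\beta_T)$ is a solution for every $\kappa\neq0$, every $T$ and every design.

By (7), part (i) gives identification within $\Theta_q$ and shows that $H_0$ is refutable. A change of $\rho_t$ in a single period is enough. Under the conditions of Theorem 2.1, parts (ii) and (iii) are failures of identification by any method.

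With one constant slope, five periods suffice and four do not. The carbon emission panel of Tian *et al.* (2024) has $N=30$, $T=12$ and, in our notation, $p=4$ and $q=2$. It therefore satisfies both $N>2T$ and (8). We leave the case of equality in (8) undecided.

### 2.3 Estimation of the coefficients

For a compact set $\Theta\subset\Theta_q$, let $\Psi(G)$ be a measurable minimizer of $\|g(\theta,G)\|^2$ over $\Theta$. The *reciprocity estimator* is

$$
\hat\theta=\Psi(\hat G). \tag{9}
$$

The criterion is quadratic in $r$ given the slopes, and quadratic in the slopes given $r$.

**Remark 1.** If $W$ is symmetric, not necessarily row-standardized, and the intercept is constant, then not even the degrees are needed. Take $D=Q=I$. Theorems 2.1, 2.2, 3.1, 3.2 and 4.1 hold with the same proofs, after deleting the vector $\mathbf 1$ and the centering. The scale of $\rho_t$ is then only a normalization.

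## 3 Asymptotic properties

The coefficients may depend on $N$. The positive constants $c$ and $C$ do not depend on $N$ or $t$. A sequence of matrices is UB if its absolute row and column sums are uniformly bounded.

**Assumption 1.** $W$ is admissible and $c\le d_i\le C$. The spectral radius of $\rho_tW$ is at most $1-c$, and $R_t$ is UB.

**Assumption 2.** $\varepsilon_t=\Lambda_t\xi_t$, where the unknown matrices $\Lambda_t$ are UB. The $\xi_{it}$ are independent, with mean zero, variance one and $E|\xi_{it}|^{4+c}\le C$.

**Assumption 3.** The entries of $X_t$, $\alpha$, $\beta_t$ and $\delta_t$ are uniformly bounded.

Call an array $G$ *regular* if $g(\cdot,G)$ has exactly one zero in $\Theta$, this zero is interior to $\Theta$ in $\Theta_q$, and the Jacobian there has rank $k$.

**Assumption 4.** $\theta_0\in\Theta$, and $\operatorname{dist}(G_N,\mathcal K)\to0$ for a compact set $\mathcal K$ of regular arrays.

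For nonnegative weights, the UB property of $R_t$ follows from the rest of Assumption 1. Assumption 2 allows unknown heteroskedasticity and spatial correlation.

Assumption 4 is the relevance condition. By Lemma 2, under the coefficient conditions of Theorem 2.2(i), almost every array satisfying (7) at an interior $\theta_0$ is regular. The assumption does require serial dependence in the covariates, because it fails if all $H_{st}\to0$. This happens in the simulation design of Tian *et al.* (2024), where the covariates are independent over time.

Let $J_N$ be the Jacobian of $g(\cdot,G_N)$ at $\theta_0$, and put

$$
\Omega_N=N\operatorname{Var}g(\theta_0,\hat G),\qquad V_N=(J_N^\top J_N)^{-1}J_N^\top\Omega_NJ_N(J_N^\top J_N)^{-1}.
$$

**Theorem 3.1.** Under Assumptions 1–4, with $T$ fixed and $N\to\infty$, we have $\hat\theta-\theta_0=O_P(N^{-1/2})$. If $V_N\to V$, then, in the $k$ free coordinates,

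$$
\sqrt N(\hat\theta-\theta_0)\xrightarrow{d}N(0,V).
$$

**Remark 2.** If $\delta_t$ is known to be constant, the level of $\rho_t$ is also estimable. Let a bar denote the degree-weighted mean. Since $d^\top W=d^\top$,

$$
\bar y_t-\bar x_t^\top\beta_t=\rho_1r_t^0\bar y_t+\text{constant}+O_P(N^{-1/2}).
$$

Regress $\bar y_t-\bar x_t^\top\hat\beta_t$ on $(1,\hat r_t\bar y_t)$. The slope estimates $\rho_1$ at rate $\sqrt N$, provided the variance over $t$ of $r_t^0\bar\mu_t$ stays away from zero.

Any subset of the periods again satisfies (1). In a longer panel with $q<p$, take $K$ disjoint blocks, each of $L$ periods that need not be consecutive. Let $\hat\beta_{c,j}$ be the estimator from block $j$, and let $\bar\beta_c$ and $\hat S$ be the sample mean and covariance matrix of these $K$ vectors. Studentizing by blocks follows Ibragimov and Müller (2010). Let $\bar V$ be the average over blocks of the $\beta_c$ submatrices of $V_N$.

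**Theorem 3.2.** Let Assumptions 1–3 hold, and let Assumption 4 hold uniformly over the blocks, with common $\Theta$ and $\mathcal K$. Suppose that $L$ is fixed, $K\to\infty$ and $K/N\to0$. Then $\bar\beta_c-\beta_c=O_P\{(NK)^{-1/2}\}$. If also $\bar V\succeq cI$, then

$$
\sqrt K\,\hat S^{-1/2}(\bar\beta_c-\beta_c)\xrightarrow{d}N(0,I_{p-q}).
$$

When the blocks cover a fixed fraction of the periods, the rate is $\sqrt{NT}$. With Gaussian errors this rate cannot be improved even if $W$ and $\rho_t$ are known, since (1) is then a linear regression. Here it is reached with $NT=o(N^2)$ observations.

We next replace Assumption 4 by primitive conditions.

**Assumption 5.** The histories $(x_{i1},\dots,x_{iT})$ are bounded and i.i.d. over $i$, with each $\operatorname{Var}(x_{it})$ nonsingular. The $\alpha_i$ are bounded and i.i.d. with variance $\sigma_\alpha^2>0$. Covariates, effects and errors are mutually independent. The coefficients, the intercepts and the laws of covariates and effects do not depend on $N$. In addition:

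(a) $\operatorname{Cov}(x_{is},x_{it})=0$ when $|s-t|\ge h$, and some $x_{it}^\top\beta_t$ is correlated with $x_{is}^\top\beta_s$ for at least two $s\neq t$;

(b) the $\rho_t$ are distinct and have the same sign, and the last slope is a constant $b_0\ne0$;

(c) $W$ is nonrandom and $\operatorname{tr}(W^2)/N\ge c$.

Condition (c) holds for all row-standardized contiguity matrices of bounded degree.

Put $\hat\pi_t=(X_t^\top QX_t)^{-1}X_t^\top Qy_t$ and $\hat z_t=X_t\hat\pi_t/\hat\pi_{tp}$. Compute $(\tilde r,\tilde b)$ by (9), using $\hat z_t$ as the only covariate with a constant slope, over a compact set having $(r^0,b_0)$ in its interior. Let $\tilde\beta_t=\tilde b\,\hat\pi_t/\hat\pi_{tp}$.

**Theorem 3.3.** Under Assumptions 1, 2 and 5, for any $p$ and any fixed $T\ge3h$, both $\tilde r-r^0$ and $\tilde\beta_t-\beta_t$ are $O_P(N^{-1/2})$.

For first-order moving average covariates $h=2$, so six periods suffice however many slopes vary. This does not conflict with Theorem 2.2(ii), because Assumption 5 adds the information that the covariates are drawn independently of the network.

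## 4 Test for time-varying regression coefficients

### 4.1 Construction of the test statistic

Without $W$, the residuals of (1) cannot be computed, so a residual bootstrap is unavailable. We use an observable upper bound on $\Omega_N$ instead. In this section $T$ is fixed and $\Lambda_t=\sigma_tI$, with unknown $\sigma_t\ge c$.

Call a skew-symmetric $T\times T$ matrix $A$ with $A\mathbf 1=0$ a *circulation*. Each $a=(a_{st})_{2\le s<t\le T}\in\mathbb R^m$ extends uniquely to a circulation $A$, and

$$
a^\top g=\sum_{s<t}A_{st}F_{st}. \tag{10}
$$

Let $\hat\omega_t$ be the minimum of $\langle y_t-u,y_t-u\rangle$ over $u$ in the span of all covariates and all $y_s$ with $s\ne t$. Define the symmetric matrix $\hat\Omega(\theta)$ by

$$
a^\top\hat\Omega(\theta)a=\frac8N\sum_t\hat\omega_t\|v_t\|^2,\qquad v_t=Q\sum_sA_{st}r_sy_s. \tag{11}
$$

The test statistic is

$$
\mathcal T=\min_{\theta\in\Theta}\mathcal T(\theta),\qquad \mathcal T(\theta)=N\,g(\theta,\hat G)^\top\hat\Omega(\theta)^{-1}g(\theta,\hat G).
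$$

### 4.2 Size and power of the test

**Theorem 4.1.** Let Assumptions 1–3 hold with $\Lambda_t=\sigma_tI$, $\sigma_t\ge c$ and $T$ fixed. Let $x>0$.

(i) If $H_0$ holds with $\theta_0\in\Theta$, then $\limsup P\{\mathcal T(\theta_0)>x\}\le P(\chi^2_m>x)$. The same bound holds for $\mathcal T$.

(ii) If Assumption 4 also holds, then $\limsup P(\mathcal T>x)\le P(\chi^2_{m-k}>x)$.

(iii) If $\sqrt N\min_{\theta\in\Theta}\|g(\theta,G_N)\|\to\infty$, then $\mathcal T\to\infty$ in probability. This is the case if Assumption 4 holds for the unrestricted model $q=p$, on a compact set containing $\Theta$, and the tested slopes satisfy $\sqrt N\max_{s,t}\|\beta_{c,s}-\beta_{c,t}\|\to\infty$.

The test is therefore conservative, but it detects departures at the parametric rate. By (i), inverting $\mathcal T(\theta)$ gives confidence sets that remain valid when identification fails.

## 5 Conclusion

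For an undirected network with known degrees and serially independent errors, variation in the spatial lag coefficient can replace knowledge of the links. The reciprocity equations describe what the data reveal, generically determine the coefficients once (8) holds, and give the usual rates under a relevance condition.

The individual links are not recovered. Serially correlated errors, unknown degrees, a test of exact asymptotic size for fixed $T$, and finite-sample performance remain to be studied.

## Appendix. Proof of the main results

We begin with four lemmas. Let $\mathcal L=\{G:g(\theta_0,G)=0\}$, a linear space of arrays. On $\mathcal H=\{v:d^\top v=0\}$, the form $\langle\cdot,\cdot\rangle$ is an inner product and $W$ is self-adjoint.

**Lemma 1.** Under the standing conditions of Theorem 2.2, if $\mathcal N$ is a null subset of $\mathcal L$, then $G_N\notin\mathcal N$ for almost every design.

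**Proof.** By (7), the design is sent to $G_N\in\mathcal L$ by a polynomial map. It suffices to find one point where the differential is onto $\mathcal L$. The critical points then form a proper algebraic subset, and elsewhere the map is a submersion, under which null sets have null preimages.

Let $e_1,\dots,e_{N-1}$ be an orthonormal eigenbasis of $W$ on $\mathcal H$, ordered by eigenvalue. The pairs $(e_t,e_{N-1-T+t})$, $t\le T$, are disjoint because $N>2T$. The two eigenvalues in a pair differ, since otherwise some eigenvalue would have multiplicity at least $N-T$. Hence, for $\mu_t=e_t+e_{N-1-T+t}$, the $2T$ vectors $\mu_t$ and $W\mu_t$ are linearly independent.

Since $\beta_{tp}\ne0$, we may use $\mu_t$ as a design coordinate in place of the last column of $X_t$. Likewise, we may use $U_{st}=\rho_s(\Gamma_{st}-H_{st}^\top\beta_t)$ as an array coordinate in place of $H_{st,p}$. Then $\mathcal L$ consists of the arrays with $U_{st}=S_{st}+f_s$ for some symmetric $S$ and some $f$. Writing $X_{tj}$ for column $j$ of $X_t$, the map becomes

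$$
\Gamma_{st}=\langle\mu_s,\mu_t\rangle,\qquad U_{st}=\rho_s\rho_t\langle\mu_s,W\mu_t\rangle+\rho_s\langle\mu_s,\alpha\rangle,\qquad H_{st,j}=\langle\mu_s,X_{tj}\rangle\quad(j<p).
$$

Differentiate at the above $\mu_t$, with $\alpha=0$ and $X_{tj}=0$ for $j<p$. By linear independence, the numbers $\langle\mu_s,\dot\mu_t\rangle$, $\langle W\mu_s,\dot\mu_t\rangle$, $\langle\mu_s,\dot\alpha\rangle$ and $\langle\mu_s,\dot X_{tj}\rangle$ can be prescribed freely. So the differential is onto. ∎

**Lemma 2.** Suppose that $r^0$ is not constant, every $\beta_t\ne0$, and (8) holds. For almost every $G\in\mathcal L$, the function $g(\cdot,G)$ has no zero in $\Theta_q\setminus\{\theta_0\}$. If $\theta_0\in\Theta_q$, its Jacobian at $\theta_0$ is also injective.

**Proof.** We treat both claims together. A *rival* is either a point $\theta\in\Theta_q\setminus\{\theta_0\}$ or a nonzero tangent vector $(\dot r,\dot b)$ of $\Theta_q$ at $\theta_0$. To a point attach the vectors

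$$
\ell_{st}=(r_s-r_t,\ r_sb_t,\ r_tb_s),\qquad s<t .
$$

To a tangent vector attach the derivatives of these vectors at $\theta_0$. Let $\ell^0_{st}\ne0$ be the value at $\theta_0$. Then $F_{st}$, or its derivative, is the scalar product of $\ell_{st}$ with $(\Gamma_{st},-H_{st},H_{ts})$. Thus each rival imposes $m$ linear equations on $G\in\mathcal L$, and we must show that almost every $G$ violates those of every rival.

*Step 1: the rank of the equations.* Different pairs $\{s,t\}$ involve disjoint coordinates of $G$. By (10), the combination of equations given by a circulation $A$ vanishes on $\mathcal L$ exactly when there is a circulation $A^0$ with

$$
A_{st}\ell_{st}=A^0_{st}\ell^0_{st}\quad\text{for all }s<t. \tag{A.1}
$$

Call $s$ and $t$ *linked* if $\ell_{st}=c_{st}\ell^0_{st}$ for a scalar $c_{st}$. In (A.1), $A$ is supported on linked pairs, and $A^0_{st}=c_{st}A_{st}$ on them. The rank equals $m$ minus the dimension of the space of such $A$.

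*Step 2: the linked pairs.* For a point, linkage means

$$
r_s-r_t=c_{st}(r_s^0-r_t^0),\qquad r_sb_t=c_{st}r_s^0\beta_t,\qquad r_tb_s=c_{st}r_t^0\beta_s .
$$

If $c_{st}=0$, this says that $b_s=b_t=0$ and $r_s=r_t$. Otherwise $b_t=\kappa_t\beta_t$ and $b_s=\kappa_s\beta_s$ with nonzero scalars. Put

$$
\gamma_t=\frac{r_t}{\kappa_tr_t^0},\qquad \eta_t=\frac{\kappa_t^{-1}-1}{r_t^0}.
$$

The last two equations say that $\gamma_s=\gamma_t=\gamma$ and $c_{st}=\gamma\kappa_s\kappa_t$. The first, divided by $c_{st}$, then says that $\eta_s=\eta_t$. Give period $t$ the one-parameter label $r_t$ if $b_t=0$, the label $(\gamma_t,\eta_t)$ if $b_t$ is a nonzero multiple of $\beta_t$, and no label otherwise.

For a tangent vector, linkage means

$$
\dot r_s-\dot r_t=c_{st}(r_s^0-r_t^0),\qquad \dot b_t=(c_{st}-\dot r_s/r_s^0)\beta_t,\qquad \dot b_s=(c_{st}-\dot r_t/r_t^0)\beta_s .
$$

If $\dot b_t=\kappa_t\beta_t$, give $t$ the label $\gamma_t=\dot r_t/r_t^0-\kappa_t$, $\eta_t=\kappa_t/r_t^0$. The last two equations say that $\gamma_s=\gamma_t=\gamma$ and $c_{st}=\gamma+\kappa_s+\kappa_t$. The first then says that $\eta_s=\eta_t$.

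In both cases, two periods are linked exactly when they carry the same label, and the label determines the rival's coordinates in that period. So linkage partitions the periods into $n$ classes, of sizes $T_1,\dots,T_n$. By Step 1,

$$
\text{rank}\ \ge\ m-\sum_j\binom{T_j-1}{2}\ \ge\ m-\binom{T-n}{2}. \tag{A.2}
$$

*Step 3: the dimension of the rivals.* Let $\mathcal V$ be the semialgebraic set of rivals of one kind that have a given partition. We show that the rank exceeds $\dim\mathcal V$ throughout $\mathcal V$. Note that (8) forces $T\ge2q+5$.

If $n=T$, the rank is $m>k\ge\dim\mathcal V$.

Let $2\le n<T$, and temporarily drop the normalization $r_1=1$ or $\dot r_1=0$. One class has at least two periods. Its label has at most two parameters and determines the constant slopes. Each singleton class adds at most $q+1$ parameters. Each further large class also adds at most $q+1$. This is clear for $q\ge1$. For $q=0$ the slopes are already determined, hence so is $\eta$, and only one parameter remains.

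The partition is unchanged by rescaling $r$, or by adding a multiple of $r^0$ to $\dot r$. The normalization therefore removes one dimension, and

$$
\dim\mathcal V\le(q+1)(n-1)+1 .
$$

The function $\phi(n)=m-\binom{T-n}{2}-(q+1)(n-1)$ is concave. It satisfies $\phi(2)=T-q-3\ge2$ and $\phi(T)=m-k+p\ge2$. Hence $\phi(n)\ge2$, and (A.2) gives the claim.

Finally let $n=1$. A point with all $b_t=0$ is excluded from $\Theta_q$. A common label with $\eta=0$ gives $\theta_0$ or the zero tangent vector, and neither is a rival. So $\eta\neq0$ and $\dim\mathcal V\le1$. The vector $\kappa=(\kappa_t)$ is not constant, because $r^0$ is not. For either form of $c_{st}$, the condition $A^0\mathbf 1=0$ gives $A\kappa=0$. Skew-symmetric matrices annihilating $\mathbf 1$ and $\kappa$ form a space of dimension $\binom{T-2}{2}$. The rank is thus at least $T-2>1$.

*Step 4: conclusion.* We use two facts on semialgebraic sets (Bochnak *et al.* 1998, Sections 2.8 and 9.3). The dimension of a set is at most the dimension of a projection plus the largest fibre dimension, and projection does not increase dimension. By Step 3, the pairs consisting of a rival in $\mathcal V$ and an array in $\mathcal L$ satisfying its equations form a set of dimension less than $\dim\mathcal L$. Its projection to $\mathcal L$ is therefore null. There are finitely many sets $\mathcal V$. ∎

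**Lemma 3.** Under Assumptions 1–3 with $T$ fixed, $E\|\hat G-G_N\|^4\le CN^{-2}$. Along any subsequence on which its covariance matrix converges, $\sqrt N(\hat G-G_N)$ converges to the centered normal law with the limiting covariance.

**Proof.** We have $y_t=\mu_t+R_t\Lambda_t\xi_t$, where $\mu_t$ has bounded entries and $Q$ and $R_t\Lambda_t$ are UB. So each coordinate of $N(\hat G-G_N)$ is a finite sum of terms $u^\top\xi_t$ and $\xi_s^\top B\xi_t$, with $s\ne t$, $u$ bounded entrywise and $B$ UB. Independence gives $E(u^\top\xi_t)^4\le C\|u\|^4\le CN^2$. Applying this conditionally, and then Minkowski's inequality, gives

$$
E(\xi_s^\top B\xi_t)^4\le CE\|B\xi_t\|^4\le C\|B\|_F^4\le CN^2 .
$$

Theorem 1 of Kelejian and Prucha (2001) concerns a linear-quadratic form in $n$ independent centered variables with bounded moments of some order above four. If the linear coefficients are bounded, the matrix is symmetric and UB, and the variance is at least $cn$, then the standardized form is asymptotically standard normal. This applies to each linear combination of our coordinates with positive limiting variance. The other combinations tend to zero in probability, and the Cramér–Wold device finishes the proof. ∎

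**Lemma 4.** Let $\mathcal K$ be a compact set of regular arrays. There is $\epsilon>0$ with the following property. If $\operatorname{dist}(G,\mathcal K)\le\epsilon$, $\theta\in\Theta$ and $g(\theta,G)=0$, then $\theta$ is bounded away from the boundary of $\Theta$, the Jacobian $J$ at $\theta$ satisfies $J^\top J\succeq cI$, and

$$
\|\Psi(G+E)-\theta+(J^\top J)^{-1}J^\top g(\theta,E)\|\le C\|E\|^2\quad\text{for every array }E, \tag{A.3}
$$

$$
\|g(\theta',G)\|\ge c\|\theta'-\theta\|\quad\text{for every }\theta'\in\Theta. \tag{A.4}
$$

**Proof.** Fix $G'\in\mathcal K$. By compactness and uniqueness, all minimizers at $G$ tend to the zero of $g(\cdot,G')$ as $G\to G'$. They are then interior and satisfy the first-order condition. The Hessian at $G'$ is $2J^\top J$, which is nonsingular. By the implicit function theorem, the minimizer is unique and smooth near $G'$.

Compactness of $\mathcal K$ now gives a closed $2\epsilon$-neighbourhood on which $\Psi$ is unique and interior, its first two derivatives are bounded, and $J^\top J\succeq cI$. At a zero of $g$, differentiating the first-order condition gives the linear term in (A.3). So (A.3) follows from Taylor's theorem when $\|E\|\le\epsilon$, and from boundedness of $\Theta$ otherwise.

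For $\theta'$ near $\theta$, (A.4) follows from $J^\top J\succeq cI$. For other $\theta'$ it follows from uniqueness of the zero and compactness. ∎

**Proof of Theorem 2.1.** Necessity in (i) is (7) applied to the alternative structure. The derivation of (7) did not use invertibility.

For sufficiency, let $u_t=\mu_t-X_tb_t$, and let $M=I-\mathbf 1d^\top/N$ be the centering matrix. For $t\ge2$ put

$$
a_t=M(\rho_t^*\mu_t-\rho_1^*\mu_1),\qquad c_t=M(u_t-u_1).
$$

Expanding gives $\langle a_s,c_t\rangle-\langle a_t,c_s\rangle=\rho_1^*(F_{st}+F_{t1}+F_{1s})=0$. Define

$$
Z=D^{1/2}(\mathbf 1,a_2,\dots,a_T),\qquad B=D^{1/2}(0,\,c_2-Wa_2,\dots,c_T-Wa_T).
$$

Then $Z$ has full column rank. The matrix $Z^\top B$ has zero first row and column, and is symmetric by the preceding identity.

We use the classical symmetric solution of a linear matrix equation (Khatri and Mitra 1976). With $Z^+=(Z^\top Z)^{-1}Z^\top$, the matrix

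$$
\Delta_0=BZ^++(BZ^+)^\top-(Z^+)^\top Z^\top BZ^+
$$

is symmetric and satisfies $\Delta_0Z=B$.

It remains to remove its diagonal. Let $P=I-ZZ^+$. The leverage condition gives $P_{ii}>1/2$, so

$$
\sum_{j\ne i}P_{ij}^2=P_{ii}-P_{ii}^2<P_{ii}^2 .
$$

The matrix $(P_{ij}^2)$ is thus strictly diagonally dominant, hence invertible. Choose $v$ with $\sum_jP_{ij}^2v_j=(\Delta_0)_{ii}$ for all $i$, and put

$$
\Delta=\Delta_0-P\operatorname{diag}(v)P,\qquad W^*=W+D^{-1/2}\Delta D^{1/2}.
$$

Then $\Delta$ is symmetric with zero diagonal, and $\Delta Z=B$. Hence $W^*$ is admissible and $W^*a_t=c_t$.

Since $W^*\mathbf 1=\mathbf 1$, the vectors $u_t-\rho_t^*W^*\mu_t$ differ from one another by multiples of $\mathbf 1$. Write them as $\alpha^*+\delta_t^*\mathbf 1$. Model (1) then holds with $\varepsilon_t^*=(I-\rho_t^*W^*)(y_t-\mu_t)$, and these errors are centered and independent over time. The construction is continuous in the coefficients, and $B=0$ at the true ones. This proves (i).

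For (ii), take $\Delta=BZ^+-\operatorname{diag}(v)P$ with $v_i=(BZ^+)_{ii}/P_{ii}$. This matrix has zero diagonal and satisfies $\Delta Z=B$, whether or not $Z^\top B$ is symmetric. The rest is unchanged. ∎

**Proof of Theorem 2.2.** Part (i) follows from Lemmas 1 and 2.

For (ii), we have $k>m$. Consider the pairs $(\theta,G)$ with $g(\theta,G)=0$, where $\theta\in\Theta_q$ has all $b_{tp}\ne0$. Since every $\ell_{st}\ne0$, the map $G\mapsto g(\theta,G)$ has rank $m$. These pairs therefore form a real-analytic vector bundle, whose dimension exceeds that of the space of arrays by $k-m$.

The projection $(\theta,G)\mapsto G$ is analytic, so its rank is locally constant outside a null set. By the constant rank theorem, its fibres there have dimension at least $k-m\ge1$. Fubini's theorem gives the claim for almost every $\theta_0$ and almost every $G\in\mathcal L$. Lemma 1 transfers it to designs.

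For (iii), if $r=\mathbf 1$ then $F_{st}=H_{ts}^\top b_s-H_{st}^\top b_t$, which is homogeneous in the slopes. Now use (7). ∎

**Proof of Theorem 3.1.** Apply (A.3) with $G=G_N$ and $E=\hat G-G_N$. By (7) and Lemma 3,

$$
\hat\theta-\theta_0=-(J_N^\top J_N)^{-1}J_N^\top g(\theta_0,\hat G-G_N)+\zeta_N,\qquad E\|\zeta_N\|^2\le CN^{-2}. \tag{A.5}
$$

Both claims follow from Lemma 3, applied along subsequences on which $\theta_0$, $J_N$ and the covariance matrix converge. ∎

**Proof of Theorem 3.2.** The constants in (A.5) are uniform over the blocks. Hence

$$
\sqrt N(\hat\beta_{c,j}-\beta_c)=Z_j+e_j,
$$

where the $Z_j$ are independent and centered with average covariance $\bar V$, $E\|Z_j\|^4\le C$, and $E\|e_j\|^2\le C/N$.

We have $K^{-1/2}\sum_je_j=O_P(\sqrt{K/N})=o_P(1)$ and $K^{-1/2}\sum_jZ_j=O_P(1)$, which gives the rate. If $\bar V\succeq cI$, Lyapunov's theorem gives $(K\bar V)^{-1/2}\sum_jZ_j\xrightarrow{d}N(0,I)$.

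By Chebyshev's inequality, $K^{-1}\sum_jZ_jZ_j^\top-\bar V=o_P(1)$. Also $K^{-1}\sum_j\|e_j\|^2=o_P(1)$ and $N\|\bar\beta_c-\beta_c\|^2=o_P(1)$. Thus $N\hat S-\bar V=o_P(1)$, and Slutsky's theorem applies. ∎

**Proof of Theorem 3.3.**

*Step 1: the limiting arrays.* Define a probability measure $\nu_N$ by $\int f\,d\nu_N=\operatorname{tr}\{Df(W)\}/N$. It is positive because $D^{1/2}WD^{-1/2}$ is symmetric. Its mean is zero because $w_{ii}=0$, and its variance is bounded below by (c). Its support lies in a fixed compact interval on which every $1-\rho_t\lambda\ge c$. The probability measures with these three properties form a weakly compact set. For $\nu$ in this set, put

$$
\psi_t=\int\frac{d\nu(\lambda)}{1-\rho_t\lambda},\qquad \psi_{st}=\int\frac{d\nu(\lambda)}{(1-\rho_s\lambda)(1-\rho_t\lambda)},\qquad \chi_{st}=\operatorname{Cov}(x_{is}^\top\beta_s,x_{it}^\top\beta_t).
$$

Let $G(\nu)$ be the array with $\Gamma_{st}=(\chi_{st}+\sigma_\alpha^2)\psi_{st}$ and $H_{st}=\chi_{st}\psi_s/b_0$.

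Means and intercepts drop out of all inner products, since $R_t\mathbf 1$ is a multiple of $\mathbf 1$. A quadratic form in bounded, centered i.i.d. vectors has variance $O(N)$ if its matrix has bounded operator norm. Moreover, $R_s^\top Q=QR_s$, and $Q-D$ has rank one and bounded norm. Together with the error bounds in the proof of Lemma 3, these facts give

$$
\hat\pi_t=\psi_t\beta_t+O_P(N^{-1/2}),
$$

with $\psi_t$ evaluated at $\nu_N$. Jensen's inequality gives $\psi_t\ge1$, so $\hat\pi_t/\hat\pi_{tp}=\beta_t/b_0+O_P(N^{-1/2})$. The same facts show that the sample array of $(y_t,\hat z_t)$ is $G(\nu_N)+O_P(N^{-1/2})$.

The arrays $G(\nu)$ form a compact set. By (A.3), it remains to show that each is regular with zero $(r^0,b_0)$. That this point is a zero follows from

$$
(\rho_s-\rho_t)\psi_{st}=\rho_s\psi_s-\rho_t\psi_t. \tag{A.6}
$$

*Step 2: collinearity.* Any zero $(r,b)$, and any null vector $(\dot r,\dot b)$ of the Jacobian at $(r^0,b_0)$, gives a solution of

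$$
(v_s-v_t)(\chi_{st}+\sigma_\alpha^2)\psi_{st}-\chi_{st}(w_s\psi_s-w_t\psi_t)=f_s-f_t . \tag{A.7}
$$

In the first case $(v,w)=(r,\,br/b_0)$. In the second $(v,w)=(\dot r,\,\dot r+\dot b\,r^0/b_0)$.

For distinct periods $s,t,u$, let

$$
M_j=\int\frac{\lambda^j\,d\nu(\lambda)}{(1-\rho_s\lambda)(1-\rho_t\lambda)(1-\rho_u\lambda)} .
$$

The denominator is strictly monotone in $\lambda$ by (b). Since $\nu$ is centered and nondegenerate, $M_1\ne0$. The Cauchy–Schwarz inequality also gives $M_0M_2>M_1^2$.

Suppose that $s,t,u$ are at mutual distance at least $h$, and sum (A.7) around this triangle. Using $\psi_{st}-\psi_{su}=(\rho_t-\rho_u)M_1$, we obtain

$$
v_s(\rho_t-\rho_u)+v_t(\rho_u-\rho_s)+v_u(\rho_s-\rho_t)=0 .
$$

So the points $(\rho_s,v_s)$, $(\rho_t,v_t)$ and $(\rho_u,v_u)$ are collinear. Apply this to $(1,t,T)$ for $h<t\le T-h$, then to $(t,T-h,T)$ for $t\le h$, and then to $(1,h+1,t)$ for $t>T-h$. All these triples are allowed because $T\ge3h$. Hence $v_t=a\rho_t+a'$ for all $t$.

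*Step 3: the slope.* In both cases $w_t$ is now affine in $\rho_t$. Write $a\rho_t-w_t=e\rho_t+e'$ and $\varphi_t=(e\rho_t+e')\psi_t$. By (A.6), equation (A.7) becomes

$$
\chi_{st}(\varphi_s-\varphi_t)=\tilde f_s-\tilde f_t
$$

for some $\tilde f$. The pairs at distance at least $h$ connect all periods, so $\tilde f$ is constant. By (a), $\varphi$ takes the same value in three periods.

At those three values of $\rho$, the second divided differences of $\varphi$ and of $\rho\varphi$ vanish. For $j=0,1,2$, the second divided difference of $\rho^j\int(1-\rho\lambda)^{-1}d\nu$ is $M_{2-j}$. Therefore

$$
eM_1+e'M_2=0,\qquad eM_0+e'M_1=0 .
$$

So $e=e'=0$, that is, $w_t=a\rho_t$.

In the first case $b\ne0$, so $r$ is proportional to $\rho$. Thus $r=r^0$, $v=w$ and $b=b_0$. In the second case $a'+\dot b\,r_t^0/b_0=0$ for all $t$, so $a'=\dot b=0$. Then $\dot r_1=0$ gives $\dot r=0$. Hence $G(\nu)$ is regular. ∎

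**Proof of Theorem 4.1.**

*Step 1: a bound on the variance.* By (6) and (10),

$$
Na^\top g(\theta_0,\hat G)=\sum_t\varepsilon_t^\top v_t,
$$

with $v_t$ as in (11) at $r=r^0$. Since $A_{tt}=0$, we can write $v_t=Ev_t+\sum_{s\ne t}B_{ts}\varepsilon_s$. Independence over time gives

$$
\operatorname{Var}\sum_t\varepsilon_t^\top v_t=\sum_t\sigma_t^2\|Ev_t\|^2+\sum_{s<t}\sigma_s^2\sigma_t^2\|B_{ts}+B_{st}^\top\|_F^2\le2\sum_t\sigma_t^2E\|v_t\|^2 .
$$

Define $\bar\Omega(\theta)$ by $a^\top\bar\Omega(\theta)a=2N^{-1}\sum_t\sigma_t^2E\|v_t\|^2$. Then $\Omega_N\preceq\bar\Omega(\theta_0)$.

*Step 2: the estimated bound.* Let $e_t=R_t\varepsilon_t$. The span of $\mu_t$ and the regressors defining $\hat\omega_t$ has bounded dimension and is independent of $e_t$. The projection of $e_t$ on this span therefore has expected squared $\langle\cdot,\cdot\rangle$-norm $O(1/N)$. The eigenvalues of $R_t$ exceed $1/2$, and $\operatorname{tr}Q/N\to1$. Hence

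$$
\hat\omega_t\ge\langle e_t,e_t\rangle-o_P(1)\ge\tfrac14\langle\varepsilon_t,\varepsilon_t\rangle-o_P(1)=\tfrac14\sigma_t^2-o_P(1).
$$

The $T\times T$ matrix $(y_s^\top Q^2y_t/N)$ differs from its expectation by $o_P(1)$. That expectation is bounded and dominates $\operatorname{diag}(\sigma_t^2\|QR_t\|_F^2/N)\succeq cI$. It follows that, uniformly on $\Theta$,

$$
cI\preceq\bar\Omega(\theta)\preceq CI,\qquad \hat\Omega(\theta)\succeq\{1-o_P(1)\}\bar\Omega(\theta),\qquad \|\hat\Omega(\theta)\|=O_P(1). \tag{A.8}
$$

In particular, $\mathcal T$ is well defined with probability tending to one.

*Step 3: size.* Write $\bar\Omega=\bar\Omega(\theta_0)$ and $\zeta=\sqrt N\,\bar\Omega^{-1/2}g(\theta_0,\hat G)$. By Lemma 3 and Step 1, every subsequential limit of $\zeta$ is centered normal with covariance at most $I$. By (A.8), $\mathcal T\le\mathcal T(\theta_0)\le\|\zeta\|^2+o_P(1)$. This proves (i).

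Under Assumption 4, let

$$
\theta^\dagger=\theta_0-(J_N^\top\bar\Omega^{-1}J_N)^{-1}J_N^\top\bar\Omega^{-1}g(\theta_0,\hat G).
$$

Then $\theta^\dagger-\theta_0=O_P(N^{-1/2})$, so $\theta^\dagger\in\Theta$ with probability tending to one. A Taylor expansion, (A.8) and the Lipschitz continuity of $\bar\Omega(\cdot)$ give

$$
\mathcal T\le\mathcal T(\theta^\dagger)\le\|(I-\Pi)\zeta\|^2+o_P(1),
$$

where $\Pi$ projects onto the $k$ columns of $\bar\Omega^{-1/2}J_N$. Every subsequential limit of the right side is stochastically dominated by $\chi^2_{m-k}$. This proves (ii).

*Step 4: power.* By Lemma 3, $\sup_{\theta\in\Theta}\|g(\theta,\hat G)-g(\theta,G_N)\|=O_P(N^{-1/2})$. The first claim in (iii) follows from the last bound in (A.8). The second follows from (A.4) applied with $q=p$, because

$$
\operatorname{dist}(\theta_0,\Theta)\ge c\max_{s,t}\|\beta_{c,s}-\beta_{c,t}\|. \qquad ∎
$$
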